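# A SHORT PROOF OF THE NEWTON CHIP THEOREM FOR SUMS OF HERMITIAN SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Klep and Povh behind the Newton chip method. Every word used in a sum of hermitian squares decomposition of a real noncommutative polynomial $f$ lies, in the suffix order, between two words whose hermitian squares occur in $f$. This one observation yields the chip condition and all the degree bounds of the method.

## 1. Introduction

**1.1. Notation.** Let $\langle X\rangle$ be the set of words in the letters $X_1,\dots,X_n$, with empty word $1$, and let $\mathbb R\langle X\rangle$ be the free algebra of *NC polynomials*. We write $f_w$ for the coefficient of the word $w$ in $f$, and $\operatorname{supp} f=\{w\mid f_w\ne0\}$. Reversal of words extends linearly to an involution $*$, whose fixed points form the space $\operatorname{Sym}\mathbb R\langle X\rangle$. The set of finite sums $\sum_i g_i^*g_i$ with $g_i\in\mathbb R\langle X\rangle$, or *sums of hermitian squares*, is denoted by $\Sigma^2$.

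A word $u$ is a *right chip* (suffix) of $w$, written $u\preceq w$, if $w=vu$ for some word $v$. This is a partial order, and we write $u\prec w$ if $v\ne1$. The length of $w$ is $\deg w$, and the number of occurrences of $X_i$ in $w$ is $\deg_i w$. Each $\delta\in\Delta:=\{\deg,\deg_1,\dots,\deg_n\}$ satisfies

$$
\delta(u^*u)=2\delta(u),\qquad u\preceq w\ \Rightarrow\ \delta(u)\le\delta(w). \tag{1}
$$

For $f\neq0$, let $\delta_{\min}(f)$ and $\delta_{\max}(f)$ be the least and greatest values of $\delta$ on $\operatorname{supp}f$.

**1.2. Motivation and Contribution.** Membership in $\Sigma^2$ can be tested by a semidefinite program whose matrix variable is indexed by words. Klep and Povh [KP10, Theorem 3.1] showed that few words are needed. It suffices to take the right chips of words $b$ with $b^*b\in\operatorname{supp}f$, and among these only the ones satisfying certain upper and lower degree bounds. Their *Newton chip method* is also presented in the book [BKP16, §2.3], and right chips are used in Nelson's real Nullstellensatz [Nel13].

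The proof in [KP10] has two stages. The first obtains the degree bounds from the non-cancellation of highest and lowest degree terms. This is justified by evaluating at symmetric matrices and using the absence of polynomial identities valid in all sizes. The second stage follows a sequence of cancellations from a given word $w$ to a word $b\succeq w$ with $b^*b\in\operatorname{supp} f$. The matrices can be avoided by a leading-term argument, as in [MS25, Proposition 3.1] for the total degree, but that change alone leaves both stages in place.

Our proof removes the first stage and replaces the iteration in the second by an extremal choice. Together with $b$, and by the same argument, we find a word $a\preceq w$ with $a^*a\in\operatorname{supp}f$ (§2). All the degree bounds can then be read off from $a\preceq w\preceq b$ (§3). No homogeneous components, matrix evaluations or preliminary degree estimates are needed. The only outside fact used is that a real matrix is positive semidefinite exactly when it has the form $C^tC$. In §4, which is not needed for the theorem, we apply the same argument to the augmented Newton chip method.

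The order $\preceq$ and the existence of $b$ are due to [KP10]. The principle that the square of an extremal monomial cannot cancel is classical. It underlies Reznick's Newton polytope theorem [Rez78] and the commutative elimination methods of [KKW05, SZB13]. What we add is the lower word $a$ and the resulting derivation of the degree bounds, for which we know of no earlier source.

## 2. Sums of hermitian squares

**Proposition 2.1.** *Let $f=\sum_{i=1}^r g_i^*g_i$ with $g_i\in\mathbb R\langle X\rangle$, and let $S=\bigcup_i\operatorname{supp}g_i$. For every $w\in S$ there are $a,b\in S$ such that*

$$
a\preceq w\preceq b,\qquad f_{a^*a}>0,\qquad f_{b^*b}>0 .
$$

*Proof.* For all words $p,q,u$,

$$
p^*q=u^*u\quad\Longrightarrow\quad p=q=u,\quad\text{or}\quad q\prec u\prec p,\quad\text{or}\quad p\prec u\prec q. \tag{2}
$$

Indeed, applying $*$ interchanges $p$ and $q$, so we may assume $\deg q\le\deg u$. Then $u=vq$ for some word $v$, and cancelling $q$ gives $p=v^*u$. The first alternative holds if $v=1$, and the second otherwise.

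In the finite poset $(S,\preceq)$ choose a minimal element $a$ below $w$ and a maximal element $b$ above $w$. If $u\in\{a,b\}$, then $u$ does not lie strictly between two elements of $S$. So (2) gives

$$
f_{u^*u}=\sum_i\ \sum_{\substack{p,q\in S\\ p^*q=u^*u}}(g_i)_p\,(g_i)_q=\sum_i (g_i)_u^2>0. \qquad\blacksquare
$$

**Example 2.2.** The square of a word strictly between $a$ and $b$ can cancel. In one variable,

$$
(1+2X-2X^2)^2=1+4X-8X^3+4X^4 .
$$

For $w=X$ the word $w^*w$ is missing on the right, while the squares of $a=1$ and $b=X^2$ are present.

## 3. Newton chip method

For $0\ne f\in\operatorname{Sym}\mathbb R\langle X\rangle$, the Newton chip method [KP10, Algorithm 2] forms the set of admissible words

$$
\mathcal D=\{w\in\langle X\rangle\mid \delta_{\min}(f)\le2\delta(w)\le\delta_{\max}(f)\ \text{ for all }\delta\in\Delta\}
$$

and returns

$$
W=\{w\in\mathcal D\mid w\preceq b\ \text{ for some word } b\text{ with } b^*b\in\operatorname{supp}f\}.
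$$

For $f=0$ it returns $W=\varnothing$. We also regard $W$ as a column vector, and $W^*$ as the row of the reversed words. If $W$ is empty, then $W^*GW$ is the empty sum $0$.

**Theorem 3.1** (Klep and Povh). *A polynomial $f\in\operatorname{Sym}\mathbb R\langle X\rangle$ belongs to $\Sigma^2$ if and only if $f=W^*GW$ for some positive semidefinite matrix $G$. Moreover, in every decomposition $f=\sum_i g_i^*g_i$, all words of the $g_i$ lie in $W$.*

*Proof.* Let $f=\sum_ig_i^*g_i$, let $w$ occur in some $g_i$, and take $a\preceq w\preceq b$ from Proposition 2.1. Since $a^*a$ and $b^*b$ lie in $\operatorname{supp}f$, (1) gives

$$
\delta_{\min}(f)\le2\delta(a)\le2\delta(w)\le2\delta(b)\le\delta_{\max}(f)\qquad(\delta\in\Delta). \tag{3}
$$

Thus $w$ is an admissible right chip of $b$, so $w\in W$. The column $(g_i)_i$ therefore equals $CW$ for a real matrix $C$, and $f=W^*(C^tC)W$.

Conversely, if $f=W^*GW$ with $G=C^tC$, then $f=\sum_i(CW)_i^*(CW)_i\in\Sigma^2$. $\blacksquare$

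**Remark 3.2.** Only (1) was used about $\delta$. Hence (3) also holds for each weighted degree $\sum_i v_i\deg_i$ with $v\in\mathbb R_{\ge0}^n$, which gives the refinement in [KP10, Remark 3.3]. The proof also applies unchanged to nonsymmetric variables, provided $\deg_i$ counts $X_i$ and $X_i^*$ together.

**Remark 3.3.** By Proposition 2.1, Theorem 3.1 remains true with $W$ replaced by

$$
W'=\{w\mid a\preceq w\preceq b\ \text{ for some words } a,b \text{ with } f_{a^*a}>0,\ f_{b^*b}>0\}.
$$

The definition of $W'$ involves no degrees, and $W'\subseteq W$ by (3).

**Example 3.4.** In two variables $X,Y$, let $b=(YX)^k$ with $k\ge2$, and let

$$
f=(XY)^*(XY)+b^*b.
$$

Then $W$ has $2k$ elements, namely $XY$ and the right chips of $b$ of length at least $2$. Among them, $XY$ and all $(YX)^j$ with $1\le j\le k$ also pass every weighted degree test of Remark 3.2. However, $XY$ and $b$ end in different letters and so are incomparable. Hence $W'=\{XY,b\}$.

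## 4. An application: the augmented Newton chip method

Fix $f\in\operatorname{Sym}\mathbb R\langle X\rangle$. Call a word $u$ in a finite set $T$ *removable* from $T$ if $f_{u^*u}=0$ and $u^*u\ne p^*q$ for all distinct $p,q\in T$. The augmented method [KP10, Algorithm 3] starts from $W$ and deletes removable words one at a time until none is left. We show that these deletions enforce the chip and degree conditions on their own. The commutative counterpart is [SZB13, Theorem 3].

**Proposition 4.1.** *The deletion procedure returns the same set for every finite starting set $T\supseteq W$ and every order of deletions.*

*Proof.* Call a finite set of words *stable* if no word is removable from it. A word removable from a set is removable from every subset containing it. So no element of a stable subset of $T$ is ever deleted, and the procedure returns the largest stable subset of $T$.

It remains to see that every stable set $S$ lies in $W$. By (2) and stability, $f_{u^*u}\ne0$ for each minimal or maximal element $u$ of $S$. Every $w\in S$ lies between two such elements, so (3) holds and $w\in W$. $\blacksquare$
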